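# Non-Robust Nash Equilibria under Bounded Independence: Tight Bounds for Adversarial Robustness Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Pukdee, Ravikumar and Zhang proved that the Nash equilibrium of a linear adversarial robustness game ignores every non-robust feature, provided that the features are independent given the label. We determine how far this assumption can be weakened. Suppose that the features are only $k$-wise independent, with variances at most $\sigma^2$, and let $\lambda$ be the regularization parameter. We prove that the worst-case loss from discarding the non-robust features is

$$\Theta\left(\min\left\{1,\ \frac{\log(1+\sigma^2/\lambda)}{k}\right\}\right),$$

with absolute constants, for all $k\ge2$ and $\sigma,\lambda>0$. The same formula gives the largest value of $\lambda$ times the squared weight that an equilibrium puts on these features. The lower bound uses only $k+1$ features, and on it adversarial training converges to an equilibrium that relies on a non-robust feature. The upper bound holds in every dimension and for arbitrary marginals.

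## 1 INTRODUCTION

A common explanation of adversarial examples is that models use non-robust features, whose correlation with the label an adversary can erase (Tsipras et al., 2019; Ilyas et al., 2019). This suggests that a robust learner should discard such features. Balcan et al. (2023) justified doing so in the Symmetric Linear Adversarial Robustness (SLAR) game, played between a soft-margin SVM and an $\ell_\infty$ adversary. They showed that the equilibrium classifier has zero weight on each non-robust feature. They also showed that adversarial training (AT), run as alternating best response, never gives such a feature the same nonzero sign twice in a row. Both results allow arbitrary marginals with symmetric means, but both assume that all features are jointly independent given the label.

In this work, we ask how much of this independence is needed. We assume only that every $k$ features are independent, which excludes correlations and all other interactions of order at most $k$. We show that both conclusions fail for every $k$, even when every proper subset of the features is independent. In our example, a non-robust feature reveals the parity of $k$ robust ones, and the equilibrium uses it to move margin from easy points to hard points. It can put almost all of its weight on this feature, and it is a fixed point of AT.

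We then prove that this example is the worst one, up to a constant factor, for all values of the parameters. Hence, for small $\gamma$, independence of order $\log(1+\sigma^2/\lambda)/\gamma$ is necessary and sufficient to guarantee that discarding the non-robust features costs at most $\gamma$. The main difficulty is that the margin can have an exponentially large variance while the hinge loss stays below one. We therefore need to control the loss far in the tail, with relative error of order $1/k$ and with no regularity assumption on the marginals.

## 2 RELATED WORK

### 2.1 Non-Robust Features

Tsipras et al. (2019) showed that the robust SVM ignores non-robust features that are independent Gaussians. Similar statements are used in work on poisoning (Tao et al., 2021) and on hard examples (Lee et al., 2026). The closest work to ours is Balcan et al. (2023, Theorems 1, 5 and 7), which removes the Gaussian assumption and keeps independence. We use their game and their definition of a non-robust feature.

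It is well known that a feature which is useless alone can help in combination with others, through noise cancellation or parity (Guyon and Elisseeff, 2003). Moayeri et al. (2022) showed that adversarial training can increase reliance on spurious features in linear regression. We know of no earlier upper or lower bound on the equilibrium weight of non-robust features in terms of the order of independence.

### 2.2 Bounded Independence

Benjamini et al. (2012) showed that $k$-wise independence determines the probability of the majority function up to $O(1/\sqrt k)$, and that the parity distribution attains this order. Our construction builds on their example. Diakonikolas et al. (2010a) obtained error $\tilde O(1/\sqrt k)$ for all halfspaces on the cube, and Gopalan et al. (2010) extended this to hypercontractive marginals. These are additive bounds on probabilities. Integrating them gives neither the rate $1/k$ nor a logarithmic dependence on the variance.

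Our upper bound uses sandwiching polynomials (Bazzi, 2009), Fourier smoothing followed by Taylor expansion (Kane et al., 2010; Diakonikolas et al., 2010b), and truncated inclusion–exclusion (Even et al., 1998). It also uses Cramér's exponential tilting, Kolmogorov's reduction of anti-concentration to random signs, and the argument behind the level-1 inequality (see O'Donnell, 2014). To get a relative error, we condition on the large summands and choose a separate tilt for each outcome.

## 3 SETUP

Let $(x,y)\in\mathbb R^d\times\{-1,1\}$ be a labeled example and write $z=yx$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a_+=\max(a,0)$, and $w_A$ for the restriction of a vector $w$ to a set $A$ of coordinates.

**Assumption 1** (Symmetric means, bounded variances). For each $i$ and both labels, $\mathbb E[z_i\mid y]=\mu_i$ and $\operatorname{Var}(z_i\mid y)\le\sigma^2$.

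**Assumption 2** ($k$-wise independence). Given the label, any set of at most $k$ features is independent, where $k\ge2$.

**Definition 1** (Non-robust feature; Balcan et al., 2023). For a budget $\varepsilon>0$, the set of non-robust features is $\mathcal N=\{i:|\mu_i|\le\varepsilon\}$. The other features are robust.

### 3.1 The Game and the Price of Discarding Features

The adversary chooses a function $\delta(x,y)$ with $\|\delta(x,y)\|_\infty\le\varepsilon$, and the defender chooses $w\in\mathbb R^d$. For a fixed $\lambda>0$, the defender pays

$$U(\delta,w)=\mathbb E\big(1-yw^\top(x+\delta(x,y))\big)_++\frac\lambda2\|w\|_2^2 .$$

Under Assumptions 1 and 2 we call this a *$k$-wise SLAR game*. A Nash equilibrium is a saddle point of $U$. The perturbation $-y\varepsilon\operatorname{sign}(w)$ is a best response to $w$, so the robust objective is

$$R(w)=\max_\delta U(\delta,w)=\mathbb E\big(1-w^\top z+\varepsilon\|w\|_1\big)_++\frac\lambda2\|w\|_2^2 .$$

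The robust accuracy of $w$ is $\mathbb P(w^\top z>\varepsilon\|w\|_1)$. The next lemma is standard convex duality, and we prove it in Appendix A.

**Lemma 1** (Equilibrium classifier).

1. A pure Nash equilibrium exists. In each one, the classifier is the unique minimizer $w^*$ of $R$.
2. Let $w$ have positive entries and put $M=w^\top(z-\varepsilon\mathbf 1)$. Suppose that a random variable $\alpha\in[0,1]$ equals $1$ when $M<1$, equals $0$ when $M>1$, and satisfies $\lambda w=\mathbb E[\alpha(z-\varepsilon\mathbf 1)]$. Then $(-y\varepsilon\mathbf 1,w)$ is a Nash equilibrium.

**Definition 2** (Price of discarding non-robust features).

$$\Delta=\min_{w:\,w_{\mathcal N}=0}R(w)-R(w^*).$$

Since $R$ is $\lambda$-strongly convex and $R(0)=1$, we have

$$\frac\lambda2\|w^*_{\mathcal N}\|_2^2\le\Delta\le1. \tag{1}$$

Under full independence, Balcan et al. (2023) show that $\Delta=0$. We state our bounds in terms of

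$$\rho=\frac{\sigma^2}{\lambda},\qquad \psi=\min\left\{1,\frac{\log(1+\rho)}k\right\}.$$

### 3.2 Adversarial Training

For $v\in\mathbb R^d$, let

$$F_v(w)=\mathbb E\big(1-w^\top(z-v)\big)_++\frac\lambda2\|w\|_2^2 .$$

One round of AT attacks $w^{(t)}$ and then retrains exactly. That is, $w^{(t+1)}$ is the minimizer of $F_v$ for $v=\varepsilon\operatorname{sign}(w^{(t)})$.

## 4 NON-ROBUSTNESS OF THE NASH EQUILIBRIUM

We first observe that a counterexample needs at least $k$ robust features.

**Proposition 1** (Few robust features). If a $k$-wise SLAR game has fewer than $k$ robust features, then $w^*_{\mathcal N}=0$.

*Proof.* Given $y$, each $j\in\mathcal N$ is independent of the vector of all robust features. So, conditionally on $y$ and this vector, $\sum_{j\in\mathcal N}(w_jz_j-\varepsilon|w_j|)$ has mean $\sum_{j\in\mathcal N}(w_j\mu_j-\varepsilon|w_j|)\le0$. By Jensen's inequality, setting $w_{\mathcal N}=0$ does not increase the hinge term of $R$. It strictly decreases the regularizer unless $w_{\mathcal N}$ was already zero. ∎

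Our lower bound uses exactly $k$ robust features.

**Theorem 1** (The equilibrium uses a non-robust feature). There is an absolute constant $c>0$ with the following property. Let $k\ge2$ and $\sigma,\lambda,\varepsilon>0$, and let $\mu_0\in[0,\varepsilon]$ satisfy $(\varepsilon-\mu_0)^2\le c\lambda\psi$. There is a $k$-wise SLAR game with $k$ robust features and one non-robust feature $x_0$, with $\mathbb E[z_0\mid y]=\mu_0$, in which

$$\lambda(w_0^*)^2\ge c\psi\qquad\text{and}\qquad\Delta\ge c\psi/2 .$$

AT started from any positive vector outputs $w^*$ in every round.

For every budget we can take $\mu_0<\varepsilon$, and when $\varepsilon^2\le c\lambda\psi$ we can take $\mu_0=0$.

The two classes play different roles in the construction. In class $-1$, the margin is an affine function of a binomial variable, and the kink of the hinge lies in its lower tail. There, parity is correlated with the event that the loss is positive. Class $+1$ fixes the scale of the classifier, so that the defender cannot avoid the tail loss by shrinking $w$.

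**Definition 3** (Parity distribution). Fix an integer $0\le m\le(k-1)/2$, a number $q>0$, and $\mu_0\in[0,\varepsilon]$ with $\eta:=\varepsilon-\mu_0\le\sqrt{\lambda q}$. Let $\xi_1,\dots,\xi_k$ be independent fair bits with sum $T$, and set

$$t=\frac{k-1}2-m,\qquad g=2^{-k}\binom{k-1}m,\qquad H=\mathbb E\big(m+\tfrac12-T\big)_+,$$

$$u=\sqrt{q/\lambda},\qquad s=\frac{2\lambda u+\eta/2}g,\qquad\Lambda=\frac{8q}g .$$

Assume $2\Lambda H<1+\eta u$, and define $r>0$ by

$$\lambda kr^2=\frac{1+\eta u}4-\frac{\Lambda H}2 . \tag{2}$$

The label is uniform. For $1\le i\le k$, let $z_i=\varepsilon+\frac1r\big(\frac{1+\eta u}k+\Lambda Y_i\big)$, where $Y_i$ and $z_0$ are as follows.

1. If $y=-1$, then $Y_i=\xi_i-(m+\frac12)/k$ and $z_0=\mu_0+s(-1)^{T-m}$.
2. If $y=+1$, then $Y_i=2tB_i$ and $z_0=\mu_0$, where the $B_i$ are independent $\operatorname{Bernoulli}(1/(2k))$ variables.

In both classes $\mathbb EY_i=t/k$ and $\mathbb Ez_0=\mu_0$. So the means are symmetric, features $1,\dots,k$ are robust, and feature $0$ is non-robust. Any $k$ of the $k+1$ features are independent given the label.

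**Lemma 2** (Equilibrium of the parity distribution). The vector $w=(u,r,\dots,r)$ and the perturbation $-y\varepsilon\mathbf 1$ form a Nash equilibrium. In particular, $\lambda(w^*_0)^2=q$.

*Proof.* We check the conditions of Lemma 1. The margin is

$$M=\begin{cases}1+\Lambda(T-m-\frac12)+us(-1)^{T-m},&y=-1,\\ 1+2\Lambda t\sum_iB_i,&y=+1.\end{cases}$$

Since $\eta u\le q$, we have $us\le 5q/(2g)<\Lambda/2$. So in class $-1$ we have $M<1$ if $T\le m$, and $M>1$ otherwise.

Take $\alpha=\mathbf 1\{T\le m\}$ in class $-1$ and $\alpha=\alpha_0\mathbf 1\{\sum_iB_i=0\}$ in class $+1$. As $\mathbb P(T\le m)\le\frac12\le\mathbb P(\sum_iB_i=0)$, we can choose $\alpha_0\in[0,1]$ so that $\mathbb E\alpha=\frac14$. The identity $\sum_{j\le m}(-1)^{m-j}\binom kj=\binom{k-1}m$ gives

$$\mathbb E[\alpha(z_0-\varepsilon)]=\frac{sg}2-\frac\eta4=\lambda u .$$

The numbers $\mathbb E[\alpha(z_i-\varepsilon)]$ for $1\le i\le k$ are equal by symmetry, and $r$ times their sum is $(1+\eta u)/4-\Lambda H/2$. By (2), each of them equals $\lambda r$. ∎

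To obtain Theorem 1, it remains to choose the parameters. If $m$ is about $\sqrt{kL}$ below $k/2$, then $g/H$ is at least of order $L/k$, which lets us take $q$ of order $L/k$. The variances are then at most $\lambda e^{O(L)}$. This is the source of the logarithm, and Appendix B carries out the calculation.

If the variance is not restricted, the non-robust feature can carry nearly all of the weight.

**Corollary 1** (Almost all weight is non-robust). For every $k\ge2$ and $\lambda\ge8\varepsilon^2$, there is a $k$-wise SLAR game with $k+1$ features, for some finite $\sigma$, in which $\mu_0=0$ and

$$\frac{(w_0^*)^2}{\|w^*\|_2^2}\ge1-\frac{\varepsilon}{\sqrt{2\lambda}} .$$

The robust accuracy of $w^*$ is at least $1-2^{-k-1}$.

*Proof.* Take $m=0$, $q=1/8$ and $\mu_0=0$. Then $\Lambda H=1/2$ and $\lambda kr^2=\varepsilon u/4$. The ratio equals $1/(1+2\varepsilon u)$, and $2\varepsilon u=\varepsilon/\sqrt{2\lambda}$. Finally, $M\ge1$ unless $y=-1$ and $T=0$. ∎

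For $k\le3$, discarding non-robust features can also destroy accuracy. We show this with a folklore 3-wise independent distribution.

**Proposition 2** (Accuracy can fall to chance). Fix $\varepsilon,\lambda>0$. There are 3-wise SLAR games with $2n$ features in which, as $n\to\infty$, the equilibrium has robust accuracy $1-o(1)$, while the minimizer of $R$ subject to $w_{\mathcal N}=0$ has standard accuracy at most $\frac12+o(1)$.

*Proof.* Let $\xi\in\{-1,1\}^{2n}$ be independent of $y$. With probability $1/(2n)$ it is uniform on $\{\mathbf 1,-\mathbf 1\}$, and otherwise it is uniform on the vectors with sum zero. Its odd moments and pairwise correlations vanish, so it is 3-wise independent. Put $\sigma=\varepsilon n^{3/4}$ and $z_i=3\varepsilon\mathbf 1\{i\le n\}+\sigma\xi_i$. The robust error of $w^*$ is at most

$$R(w^*)\le R\Big(\frac{\mathbf 1}{n\varepsilon}\Big)=\frac1{2n^{1/4}}+\frac\lambda{n\varepsilon^2}.$$

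The constrained minimizer is unique, so by symmetry it has equal weights on the first $n$ features. Its clean margin is thus a multiple of $3n^{1/4}+W$, where $W=\sum_{i\le n}\xi_i$ is symmetric. Every atom of $W$ has mass at most $\frac1{2n}+\max_j\binom nj^2/\binom{2n}n\le C/\sqrt n$. So its accuracy is at most $\frac12+Cn^{-1/4}$. ∎

## 5 MATCHING UPPER BOUNDS

We now show that no game is worse than the one in Theorem 1 by more than a constant factor.

**Theorem 2** (The equilibrium is nearly robust). In every $k$-wise SLAR game,

$$\frac\lambda2\|w^*_{\mathcal N}\|_2^2\le\Delta\le C\psi .$$

**Theorem 3** (Dynamics of AT under bounded independence). In every $k$-wise SLAR game and every round $t$, the set $A_t=\{j\in\mathcal N:w_j^{(t)}w_j^{(t+1)}>0\}$ satisfies $\lambda\|w^{(t+1)}_{A_t}\|_2^2\le C\psi$. Consequently,

$$\|w^{(t+1)}-w^{(t)}\|_2^2\ge\|w^{(t+1)}_{\mathcal N}\|_2^2-C\psi/\lambda .$$

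The fixed point in Theorem 1 shows that the order $\psi$ is also optimal in Theorem 3. Both upper bounds come from the following comparison, which we prove in Appendices C and D.

**Theorem 4** (Bounded independence determines the hinge loss). Let $X_1,\dots,X_n$ be $k$-wise independent, where $k\ge2$, with sum $S$ and total variance $\tau^2<\infty$. Let $S'$ be the sum of independent variables with the same marginals. For all $a\in\mathbb R$ and $1\le L\le ck$,

$$\big|\mathbb E(a-S)_+-\mathbb E(a-S')_+\big|\le\frac{CL}k\Big(\mathbb E(a-S')_++\tau e^{-L}\Big). \tag{3}$$

Moreover, for all $a\in\mathbb R$,

$$|\mathbb P(S<a)-\mathbb P(S'<a)|\le C/\sqrt k . \tag{4}$$

Inequality (3) is the main estimate. Inequality (4) is an auxiliary bound of the kind discussed in Section 2.2. It comes from the same proof, and we use it only when $\rho<1$.

**Lemma 3** (Deleting features). In a $k$-wise SLAR game, suppose that $F_v(w)\le1$ and that $w_j(\mu_j-v_j)\le0$ for all $j\in A$. Let $\tilde w$ be $w$ with the coordinates in $A$ set to zero. Then

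$$\min\{F_v(\tilde w),F_v(0)\}\le F_v(w)+C\psi .$$

*Proof.* Put $X_j=w_j(z_j-v_j)$, $S=\sum_jX_j$, $D=\sum_{j\in A}X_j$ and $\tilde S=S-D$. Given $y$, the mean of $D$ is at most zero. The variances of $S$ and $\tilde S$ given $y$ are at most $\sigma^2\|w\|_2^2\le2\rho$.

**Case 1: $\rho\ge1$.** Let $L=\log(e+\rho)$, so that $L\le C\log(1+\rho)$ and $\sqrt{2\rho}\,e^{-L}\le1$. If $L/k$ exceeds a small absolute constant, then $F_v(0)=1\le C\psi$ and we are done. Otherwise (3) applies with $\beta:=CL/k\le\frac12$.

Write $h(Y)=1+\mathbb E[(1-Y)_+\mid y]$, and use primes for the versions in which the features are independent given $y$. Then

$$h(\tilde S)\le(1+\beta)h(\tilde S')\le(1+\beta)h(S')\le\frac{1+\beta}{1-\beta}h(S)\le(1+4\beta)h(S).$$

The first and third steps use (3). The second is Jensen's inequality, as in Balcan et al. (2023). The average of $h(S)$ over $y$ is at most $2$, and $\|\tilde w\|_2\le\|w\|_2$. So $F_v(\tilde w)\le F_v(w)+8\beta$.

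**Case 2: $\rho<1$.** Let $\alpha=\mathbf 1\{\tilde S<1\}$, so that $(1-S)_+\ge(1-\tilde S)_+-\alpha D$. Condition on $y$. We claim that

$$\mathbb E[\alpha D]\le C\sigma\|w_A\|_2/\sqrt k .$$

This is clear if $D$ is constant. Otherwise write $D=\mathbb ED+sD_0$, where $D_0$ has mean $0$ and variance $1$, and $0<s\le\sigma\|w_A\|_2$.

The densities $(1\pm D_0)^2/2$ define probability measures $\mathbb P_\pm$. Each density is a sum of functions of at most two coordinates in $A$. So under $\mathbb P_\pm$, any $k-2$ coordinates outside $A$ keep their original joint law. For $k\ge4$, applying (4) to both measures gives

$$2\,\mathbb E[\alpha D_0]=\mathbb P_+(\tilde S<1)-\mathbb P_-(\tilde S<1)\le C/\sqrt k .$$

For $k\le3$ this bound is trivial. Since $\mathbb ED\le0$, the claim follows. Averaging over $y$,

$$F_v(\tilde w)-F_v(w)\le\frac{C\sigma\|w_A\|_2}{\sqrt k}-\frac\lambda2\|w_A\|_2^2\le\frac{C^2\rho}{2k}\le C^2\psi .\qquad∎$$

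*Proof of Theorem 2.* Apply Lemma 3 with $w=w^*$, $v=\varepsilon\operatorname{sign}(w^*)$ and $A=\mathcal N$. The functions $F_v$ and $R$ agree at $w^*$, $\tilde w$ and $0$, and $R(w^*)\le R(0)=1$. Hence $\Delta\le C\psi$. The other inequality is (1). ∎

*Proof of Theorem 3.* Let $w=w^{(t+1)}$ and $v=\varepsilon\operatorname{sign}(w^{(t)})$, so that $F_v(w)\le F_v(0)=1$. For $j\in A_t$ we have $w_j(\mu_j-v_j)=w_j\mu_j-\varepsilon|w_j|\le0$. By Lemma 3, some vector that vanishes on $A_t$ comes within $C\psi$ of the minimum of $F_v$. Strong convexity gives the first claim. The second follows because $|w_j^{(t+1)}-w_j^{(t)}|\ge|w_j^{(t+1)}|$ for $j\in\mathcal N\setminus A_t$. ∎

## 6 DISCUSSION

The results of Balcan et al. (2023) depend on independence to different degrees. Existence of an equilibrium and uniqueness of its classifier need none. Zero weight on non-robust features is guaranteed when $k$ exceeds the number of robust features, and can fail when the two are equal. Without a bound on that number, the robustness of the equilibrium and the sign changes of AT hold up to an error whose worst-case order is exactly $\psi$.

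We have not tried to optimize the constants, and those in Theorem 4 are very large. Our tight bounds concern the weights and the SVM objective, and we have not determined the corresponding rate for robust accuracy. The parity distribution also uses different noise laws in the two classes, as the SLAR game allows. We do not know whether the logarithm is needed when $yx$ is independent of $y$.

## A EQUILIBRIA EXIST WITHOUT INDEPENDENCE

*Proof of Lemma 1.* Let $\mathcal K$ be the set of pairs $(b_0,b)=(\mathbb E\alpha,\ \mathbb E[\alpha z]-v)$, where $\alpha$ is a measurable function of $(x,y)$ with values in $[0,1]$ and $\|v\|_\infty\le\varepsilon\mathbb E\alpha$. This set is convex. It is compact because the set of such $\alpha$ is weak-\* compact. Also

$$R(w)=\max_{(b_0,b)\in\mathcal K}\big(b_0-w^\top b\big)+\frac\lambda2\|w\|_2^2 .$$

Since $0\in\partial R(w^*)$, some maximizing pair at $w^*$ has $b=\lambda w^*$. Write its $v$ as $\bar v\,\mathbb E\alpha$ with $\|\bar v\|_\infty\le\varepsilon$, and put $\delta^*=-y\bar v$. For all $w$ and $\delta$,

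$$U(\delta^*,w)\ge b_0-w^\top b+\frac\lambda2\|w\|_2^2\ge R(w^*)\ge U(\delta,w^*).$$

So $(\delta^*,w^*)$ is an equilibrium. Conversely, if $(\delta,w)$ is an equilibrium, then $R(w)=U(\delta,w)\le U(\delta,w^*)\le R(w^*)$, and so $w=w^*$.

For the second part, we have $F_{\varepsilon\mathbf 1}(w')\ge\mathbb E[\alpha(1-w'^\top(z-\varepsilon\mathbf 1))]+\frac\lambda2\|w'\|_2^2$ for all $w'$, with equality at $w'=w$. The right side is minimized at $w$. So $w$ is the best response to $-y\varepsilon\mathbf 1$, which is in turn a best response to $w$. ∎

## B THE PARITY DISTRIBUTION MEETS THE VARIANCE BOUND

**Lemma 4** (Binomial estimates). In the notation of Definition 3, let $L=1+t^2/k$. Then $H\le Cgk/L$ and $g^2\ge e^{-16L}/(8k)$.

*Proof.* Let $p_j=\mathbb P(T=j)$. Then $g=p_m(k-m)/k\ge p_m/2$. For $1\le j\le m$,

$$\frac{p_{j-1}}{p_j}=\frac j{k+1-j}\le\exp\Big(-\frac{k+1-2j}k\Big).$$

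Multiplying these bounds gives $p_{m-i}\le p_me^{-(2ti+i^2)/k}$. As $t\le k$,

$$H=\sum_{i=0}^m\big(i+\tfrac12\big)p_{m-i}\le Cp_m\min\{k,k^2/t^2\}\le Cgk/L .$$

The standard entropy bound on binomial coefficients gives $p_m\ge(2k)^{-1/2}e^{-k\,\mathrm{KL}(m/k\,\|\,1/2)}$. Since $\mathrm{KL}(p\,\|\,\frac12)\le4(p-\frac12)^2$, the exponent is at least $-(2t+1)^2/k\ge-8L$. This proves the second bound. ∎

*Proof of Theorem 1.* Put $\rho_1=\min\{1,\rho\}$ and $b=\min\{k,\log\max\{1,\rho\}\}$. The possible values of $t$ run in unit steps from $0$ or $\frac12$ up to $(k-1)/2$. Choose the largest one with $t\le\frac12+\sqrt{kb}/7$. Then also $t\ge\sqrt{kb}/7-\frac12$. For $L=1+t^2/k$, these two bounds give

$$19L\le24+b\qquad\text{and}\qquad L\ge\max\{1,b/98\}.$$

Set $q=c_1\rho_1L/k$, where $c_1\le1$ is a small absolute constant. Since $\rho_1(1+b)\ge\min\{k,\log(1+\rho)\}$, we have $q\ge c\psi$ with $c=c_1/99$. The hypothesis on $\mu_0$ then gives $\eta\le\sqrt{\lambda q}$.

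By Lemma 4, $\Lambda H=8qH/g\le Cc_1\le\frac14$ when $c_1$ is small. So Definition 3 applies, and (2) gives $\lambda kr^2\ge\frac18$. Using $\operatorname{Var}(Y_i\mid y)\le\max\{\frac14,2t^2/k\}\le2L$ and Lemma 4 again,

$$\operatorname{Var}(z_i\mid y)\le\frac{2L\Lambda^2}{r^2}\le\frac{1024\lambda kLq^2}{g^2}\le8192\,\lambda c_1^2\rho_1^2L^3e^{16L}\qquad(1\le i\le k),$$

$$\operatorname{Var}(z_0\mid y)\le s^2\le\frac{9\lambda q}{g^2}\le72\,\lambda c_1\rho_1Le^{16L}.$$

Both are at most $8192\lambda c_1\rho_1e^{19L}\le8192e^{24}c_1\sigma^2$, which is at most $\sigma^2$ when $c_1$ is small. So Assumption 1 holds.

Lemma 2 gives $\lambda(w_0^*)^2=q\ge c\psi$, and (1) gives the bound on $\Delta$. The attack on any positive vector is $-y\varepsilon\mathbf 1$, and its unique best response is the positive vector $w^*$. This proves the claim about AT. ∎

## C THREE AUXILIARY LEMMAS

Let $f_0(x)=\mathbf 1\{x<0\}$ and $f_1(x)=(-x)_+$, and let

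$$\kappa(x)=\int_{-1}^1(1-|t|)^2e^{-itx}\,dt=\frac{4(x-\sin x)}{x^3}.$$

We have $c/(1+x^2)\le\kappa(x)\le C/(1+x^2)$.

**Lemma 5** (Tilted approximation). For $p\in\{0,1\}$ and $\theta\in[-1,1]$, there is a complex measure $\omega$ on $\{\zeta\in\mathbb C:|\zeta|\le3\}$, of total variation at most $C$, such that for all real $x$,

$$\Big|f_p(x)-\int e^{-\zeta x}\,d\omega(\zeta)\Big|\le Ce^{-\theta x}\kappa(x).$$

*Proof.* Laplace inversion gives $f_1(x)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{-\zeta x}\zeta^{-2}d\zeta$. Without crossing the pole, deform the contour to

$$\theta-i\infty\ \to\ \theta-i\ \to\ 1-i\ \to\ 1+i\ \to\ \theta+i\ \to\ \theta+i\infty .$$

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. On the new contour put $d\omega=\varphi(\operatorname{Im}\zeta)\,d\zeta/(2\pi i\zeta^2)$. Its support has bounded length and lies in $1\le|\zeta|\le3$. The approximation error is

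$$\frac{e^{-\theta x}}{2\pi}\int_{\mathbb R}\frac{1-\varphi(t)}{(\theta+it)^2}\,e^{-itx}\,dt .$$

The function $(1-\varphi(t))(\theta+it)^{-2}$ and its first two derivatives have $L^1$ norm at most $C$, uniformly in $\theta$. Integrating by parts twice, the integral is at most $C/(1+x^2)$ in modulus. This settles $p=1$.

For $p=0$, use $|f_0(x)-f_1(x-1)+f_1(x)|\le\mathbf 1\{0\le x\le1\}$. Shifting $x$ by $1$ multiplies $d\omega$ by $e^\zeta$ and changes the error bound by a bounded factor. ∎

The next lemma shows that a suitable tilt makes this error decay exponentially on both sides, in expectation.

**Lemma 6** (Choice of tilt). Let $Y$ be a finite sum of independent variables with values in $[-1,1]$, and let $a\in\mathbb R$. There is $\theta\in[-1,1]$ such that

$$\mathbb E\big[e^{-\theta(Y-a)}\kappa(Y-a)\big]\le C\,\mathbb Ee^{-|Y-a|}.$$

*Proof.* Let $\mathbb P_\theta$ have density proportional to $e^{-\theta Y}$. Under it the summands remain independent. Let $m_\theta$ and $s_\theta^2$ be the mean and variance of $Y$ under $\mathbb P_\theta$. The function $m_\theta$ is continuous and nonincreasing in $\theta$. The claim is equivalent to

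$$\mathbb E_\theta\,\kappa(Y-a)\le C\,\mathbb E_\theta\,e^{\theta(Y-a)-|Y-a|}. \tag{5}$$

By the Berry–Esseen theorem, the distribution function of $Y$ under $\mathbb P_\theta$ is within $C/s_\theta$ of that of a normal variable with the same mean and variance. So every unit interval has mass at most $C/(1+s_\theta)$, and the left side of (5) is at most $C/(1+s_\theta)$.

For a large absolute constant $D$, we also have

$$\mathbb P_\theta(|Y-m_\theta|\le D)\ge\frac c{1+s_\theta},\qquad\mathbb P_\theta\big(\pm(Y-m_\theta)\ge-D\big)\ge\frac14 .$$

These follow from Chebyshev's inequality if $s_\theta\le D/2$, and from Berry–Esseen otherwise.

If $m_\theta=a$ for some $\theta\in[-1,1]$, then for this $\theta$ the expectation on the right of (5) is at least $ce^{-2D}/(1+s_\theta)$. If $a<m_1$, take $\theta=1$. The integrand on the right is then at least $e^{-2D}$ on the event $Y\ge a-D$, which has probability at least $\frac14$. The remaining case $a>m_{-1}$ is symmetric. ∎

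**Lemma 7** (Mass near the kink). Let $S'=\sum_jX_j$, where the $X_j$ are independent, have densities, and have median zero. Let $V=\sum_j\mathbb E\min\{1,X_j^2\}$ and $1\le L\le cV$. For every $a$, the quantity $Q=\mathbb Ee^{-|S'-a|}$ satisfies

$$Q\le C\sqrt{L/V}\qquad\text{and}\qquad Q\le\frac{CL}V\,\mathbb E(a-S')_++C\sqrt{L/V}\,e^{-L}.$$

*Proof.* We first show that for all $x$, with $\beta=C\sqrt{L/V}$,

$$\mathbb P(x\le S'<x+1)\le\beta\big(\mathbb P(S'<x+1)+e^{-L}\big). \tag{6}$$

**Step 1: Random signs.** Suppose that the sum is a constant plus $\sum_{j=1}^Mb_j\xi_j$, with independent fair signs $\xi_j$ and all $b_j\ge\frac12$. Let $A$ be the event that the sum is below $x+1$, and $B\subseteq A$ the event that it lies in $[x,x+1)$.

The event $A$ is decreasing in each sign. Changing any sign from $-1$ to $1$ takes a point of $B$ out of $A$. Hence $-\mathbb E[\xi_j\mathbf 1_A]\ge\mathbb P(B,\xi_j=-1)$. Summing over $j$, with $W=\sum_j\xi_j$, gives $-\mathbb E[W\mathbf 1_A]\ge\frac12\mathbb E[(M-W)\mathbf 1_B]$. By Hoeffding's inequality,

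$$M\,\mathbb P(B)\le3\,\mathbb E[|W|\mathbf 1_A]\le3\sqrt{2ML}\,\mathbb P(A)+6\int_{\sqrt{2ML}}^\infty e^{-v^2/(2M)}dv\le3\sqrt{2ML}\,\big(\mathbb P(A)+e^{-L}\big).$$

**Step 2: General summands.** Taking $c$ small, we may assume that $V$ is large. Generate $X_j$ by drawing independent samples from its laws conditioned on $X_j>0$ and on $X_j<0$, and selecting one with a fair sign $\xi_j$. Given the samples, $S'$ is a constant plus $\sum_jb_j\xi_j$, where $b_j\ge|X_j|/2$.

The variables $\min\{1,b_j^2\}$ are independent with total mean at least $V/4$. By a Chernoff bound, their sum is at least $V/8$ except with probability $e^{-V/32}$. In that case we can greedily form $\lfloor V/16\rfloor$ disjoint blocks, on each of which $1\le\sum\min\{1,b_j^2\}<2$.

Each block sum $\sum b_j\xi_j$ is symmetric, has variance at least $1$, and has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, its modulus is at least $\frac12$ with probability at least $\frac3{16}$. Call such a block large. By another Chernoff bound, at least $V/200$ blocks are large, except with probability $e^{-\Omega(V)}$.

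Now condition on the samples, on the moduli of the block sums, and on all signs outside the large blocks. The signs of the large block sums are independent and fair, so Step 1 applies with $M\ge V/200$. The total exceptional probability is at most $e^{-L}/\sqrt V$ if $c$ is small. Averaging gives (6).

**Step 3: Conclusion.** We have $\beta\le\frac12$ if $c$ is small. Let $G(x)=\mathbb P(S'<x)+e^{-L}$. By (6), $G(x)\ge(1-\beta)G(x+1)$. In particular $G(a+i)\le2^iG(a)$ for integers $i\ge0$, and so

$$Q\le\sum_{i\in\mathbb Z}e^{1-|i|}\beta\,G(a+i)\le C\beta\,G(a).$$

Since $G\le2$, the first bound follows. For the second,

$$\mathbb E(a-S')_+\ge\sum_{i=1}^{\lfloor1/\beta\rfloor}\big(G(a-i)-e^{-L}\big)\ge\lfloor1/\beta\rfloor\Big(\frac{G(a)}4-e^{-L}\Big).$$

Thus $G(a)\le8\beta\,\mathbb E(a-S')_++4e^{-L}$, and we substitute this into $Q\le C\beta G(a)$. ∎

## D BOUNDED INDEPENDENCE DETERMINES THE HINGE LOSS

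*Proof of Theorem 4.* We may assume that $k$ exceeds a large absolute constant, since otherwise (3) is vacuous and (4) is trivial.

We may also assume that $n\ge k$ and that each $X_j$ has a positive density. Indeed, append $k$ zero variables, add independent Gaussian noise to every variable, and let the noise tend to zero. Both sides of (3) converge. Inequality (4) passes to the limit at common continuity points, and then holds everywhere by left continuity.

Finally, translate so that each $X_j$ has median zero. A mean is within one standard deviation of a median, so $\sum_j\mathbb EX_j^2\le2\tau^2$.

**Step 1: Choosing a scale.** Let $\ell$ be the largest even integer with $3\ell\le k$. Define

$$I_j=\mathbf 1\{|X_j|>1\},\quad Z_j=X_j(1-I_j),\quad N=\sum_jI_j,\quad Z=\sum_j(Z_j-\mathbb EZ_j),$$

and let $V=\sum_j\mathbb E(I_j+Z_j^2)=\sum_j\mathbb E\min\{1,X_j^2\}$. We call $j$ a jump if $I_j=1$.

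Put $s=e^{10}$. The variable $Y_j=I_j\pm(Z_j-\mathbb EZ_j)$ is bounded by $3$, and its first two moments are at most $2\,\mathbb E(I_j+Z_j^2)$. So there is an absolute constant $K\ge61s$ with $\mathbb Ee^{61sY_j}\le1+K\,\mathbb E(I_j+Z_j^2)$. Under the independent law it follows that, for every set $J$,

$$\mathbb E\exp\Big(61s\Big|\sum_{j\notin J}(Z_j-\mathbb EZ_j)\Big|+61s\sum_{j\notin J}I_j\Big)\le2e^{KV}. \tag{7}$$

Inequalities (3) and (4) are unchanged if all the $X_j$ and $a$ are multiplied by the same positive number. As this number varies, $V$ takes every value in $(0,n)$. So we may assume that

$$V=\frac\ell{K+e^K}.$$

In particular $V\ge ck$. Since $V\le2\tau^2$, we also have

$$1\le C\tau/\sqrt k . \tag{8}$$

Let $\mathcal G=\{N\le\ell,\ |Z|\le\ell\}$. The $\ell$-th moments of $N$ and $Z$ are the same under the given law and the independent law. By (7), under either law,

$$\mathbb P(\mathcal G^c)\le\frac{\mathbb E[N^\ell+Z^\ell]}{\ell!}\le4s^{-\ell}e^{KV}\le4e^{-9\ell}. \tag{9}$$

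**Step 2: Conditioning on the jumps.** A pattern $\pi=(J,x_J)$ consists of a set $J$ with $|J|\le\ell$ and values $x_j$ with $|x_j|>1$ for $j\in J$. Put $N_J=\sum_{j\notin J}I_j$, and define a measure on $[-\ell,\ell]$ by

$$\nu_\pi(B)=\mathbb P\big(N_J=0,\ |Z|\le\ell,\ Z\in B\ \big|\ X_J=x_J\big).$$

Let $\nu'_\pi$ be the same measure under the independent law. Let $\nu''_\pi$ be defined like $\nu_\pi'$, but without the restriction $|Z|\le\ell$.

If the set of jumps is exactly $J$ and $X_J=x_J$, then $S-a=Z-a_\pi$, where

$$a_\pi=a-\sum_{j\in J}x_j-\sum_j\mathbb EZ_j .$$

For a function $\Phi$ of patterns, write $\langle\Phi\rangle=\sum_{|J|\le\ell}\mathbb E\big[\Phi(J,X_J)\prod_{j\in J}I_j\big]$. This operation is the same under both laws, and

$$\mathbb E[f_p(S-a)\mathbf 1_{\mathcal G}]=\Big\langle\int f_p(x-a_\pi)\,d\nu_\pi(x)\Big\rangle . \tag{10}$$

The same identity holds for $S'$ and $\nu'_\pi$.

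**Step 3: The Laplace transforms nearly agree.** We claim that for almost every pattern and all complex $\zeta$ with $|\zeta|\le3$,

$$\Big|\int e^{\zeta x}\,d(\nu_\pi-\nu'_\pi)\Big|\le E_\pi:=12e^{-7\ell}e^{K(V+|J|)}. \tag{11}$$

Define

$$P=\sum_{i<\ell}\frac{(\zeta Z)^i}{i!},\qquad B=\sum_{i<\ell}(-1)^i\binom{N_J}i,\qquad e_1=\frac{(61Z)^\ell}{\ell!},\qquad e_2=\frac{N_J^\ell}{\ell!}.$$

We have $|\mathbf 1\{|Z|\le\ell\}e^{\zeta Z}-P|\le e_1$. For $|Z|\le\ell$ this is the Taylor remainder bound, since $3e^3<61$. For $|Z|>\ell$ it holds because the terms $(3|Z|)^i/i!$ grow by a factor of at least $3$ at each step up to $i=\ell$. The Bonferroni inequalities give $|\mathbf 1\{N_J=0\}-B|\le e_2$. Hence

$$\big|\mathbf 1\{N_J=0,\ |Z|\le\ell\}\,e^{\zeta Z}-PB\big|\le e_1+(e^{3\ell}+e_1)e_2 . \tag{12}$$

Both $PB$ and the right side of (12) are polynomials of degree at most $2\ell$ in $Z$ and $N_J$. Given $X_J=x_J$, the remaining variables are $2\ell$-wise independent with their original marginals. So each of these two polynomials has the same conditional expectation under both laws.

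The right side of (12) is at most $3e^{3\ell}s^{-\ell}e^{61s(|Z|+N_J)}$. Given the pattern, $Z$ differs from $\sum_{j\notin J}(Z_j-\mathbb EZ_j)$ by at most $|J|$. By (7), the conditional expectation of the right side of (12) is therefore at most $E_\pi/2$. This proves (11).

**Step 4: One pattern.** We claim that for $p\in\{0,1\}$,

$$\Big|\int f_p(x-a_\pi)\,d(\nu_\pi-\nu_\pi')\Big|\le C\int e^{-|x-a_\pi|}\,d\nu''_\pi+Ce^{3\ell}E_\pi\big(1+p\,(a_\pi)_+\big). \tag{13}$$

If $a_\pi<-\ell$, the integrand vanishes on $[-\ell,\ell]$. If $a_\pi>\ell$, it equals $1$ or $a_\pi-x$ there. In that case (13) follows from (11) at $\zeta=0$ and from Cauchy's estimate for the derivative at $\zeta=0$.

Now let $|a_\pi|\le\ell$. Up to normalization and translation, $\nu_\pi''$ is the law of a sum of independent variables in $[-1,1]$, namely the $X_j$ with $j\notin J$ conditioned on $|X_j|\le1$. So Lemma 6 gives $\theta\in[-1,1]$ such that $\Psi(x)=e^{-\theta(x-a_\pi)}\kappa(x-a_\pi)$ satisfies

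$$\int\Psi\,d\nu_\pi'\le\int\Psi\,d\nu_\pi''\le C\int e^{-|x-a_\pi|}\,d\nu_\pi'' .$$

For this $\theta$, Lemma 5 gives a function $\Gamma(x)=\int e^{-\zeta(x-a_\pi)}d\omega(\zeta)$ with $|f_p(x-a_\pi)-\Gamma(x)|\le C\Psi(x)$.

Both $\Gamma$ and $\Psi$ are integrals of the functions $e^{-\zeta x}$, $|\zeta|\le3$, against measures of total variation at most $Ce^{3\ell}$. For $\Psi$ this follows from the definition of $\kappa$. By (11), the integral of each against $\nu_\pi-\nu_\pi'$ is at most $Ce^{3\ell}E_\pi$ in modulus. So the left side of (13) is at most

$$\Big|\int\Gamma\,d(\nu_\pi-\nu_\pi')\Big|+C\int\Psi\,d(\nu_\pi+\nu_\pi')\le Ce^{3\ell}E_\pi+C\int\Psi\,d\nu_\pi' .$$

This proves (13).

**Step 5: Summing over patterns.** Let $h=\mathbb E(a-S')_+$ and $Q=\mathbb Ee^{-|S'-a|}$. We apply $\langle\cdot\rangle$ to (13). The first term contributes at most $CQ$. By the choice of $V$,

$$\langle E_\pi\rangle\le12e^{-7\ell}e^{KV}\prod_j(1+e^K\mathbb EI_j)\le12e^{-6\ell}.$$

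Let $D=\sum_j\mathbb E[|X_j|I_j]$. By Cauchy–Schwarz, $D\le\tau\sqrt{2V}$. The same product expansion, with one index singled out, gives $\langle E_\pi\sum_{j\in J}|x_j|\rangle\le12e^Ke^{-6\ell}D$. Since $(a-\mathbb ES)_+\le h$, we also have

$$(a_\pi)_+\le h+D+\sum_{j\in J}|x_j| .$$

Under either law, the $L^2$ norm of the hinge $(a-S)_+$ is at most $h+\tau$. By (9) and Cauchy–Schwarz, the event $\mathcal G^c$ contributes at most $2e^{-4\ell}(h+\tau)$ to its expectation. Combining these bounds with (8), (9), (10) and (13), we obtain

$$|\mathbb P(S<a)-\mathbb P(S'<a)|\le CQ+Ce^{-\ell},$$

$$|\mathbb E(a-S)_+-h|\le CQ+Ce^{-\ell}(h+\tau).$$

The first bound of Lemma 7, with $L=1$ and $V\ge ck$, now gives (4). Its second bound and (8) give

$$Q\le\frac{CL}k\,h+C\sqrt{\frac Lk}\,e^{-L}\le\frac{CL}k\big(h+\tau e^{-L}\big).$$

Finally, $e^{-\ell}\le Ce^{-L}/k$ when $L\le\ell/2$. This proves (3). ∎
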